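# Quasi monotonicity and regularity of order one half for the directions of set-valued mappings in $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a quasi monotone set-valued mapping with arbitrary domain in $R^n$, $n\geqslant2$, and let $\omega(x,r)$ be the oscillation of the directions of its non-zero values on the ball $B(x,r)$. We prove that the integral of $\omega(\cdot,r)^2$ over a bounded open convex set is at most $Cr$ times the surface area of the set, and that $\sup_r\omega(\cdot,r)^2/r$ satisfies the corresponding weak type inequality. The constant $C$ depends neither on $T$ nor on $n$. The resulting order of regularity, one half, is optimal even for gradients of $C^1$ functions without critical points. We also show that a locally Lipschitz function on such a set is quasi convex if and only if its normalized Clarke subdifferential is quasi co-coercive outside sets of arbitrarily small measure, and we find the exact bound for that measure. An application to the multipliers of variational inequalities is given.

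*Keywords:* Quasi monotonicity; Quasi convexity; Quasi co-coerciveness; Fractional regularity; Clarke's generalized subdifferential mapping

## 1. Introduction

Quasi monotonicity is one of the weakest assumptions under which variational inequalities are studied. It characterizes quasi convexity for gradients [2] and for subdifferentials [3]. Fan, Liu and Gao [1] related several kinds of generalized convexity to properties of Clarke's subdifferential. Building on [4], they called a mapping $T$ *quasi co-coercive* if, for some $\beta>0$ and all $u\in T(x)$, $v\in T(y)$,

$$\langle v,x-y\rangle>0\quad\text{implies}\quad\langle u,x-y\rangle\geqslant\beta\|u-v\|^2. \tag{1.1}$$

They observed that this property of the subdifferential implies quasi convexity. For unit vectors, the conclusion of (1.1) gives $\beta\|u-v\|^2\leqslant\|x-y\|$, an estimate of the kind needed in sensitivity analysis. We ask how much of it follows from quasi monotonicity alone. Only directions can be controlled, since quasi monotonicity survives multiplication by any positive function.

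For monotone mappings in $R^n$ the answer is known: they have locally bounded variation in the interior of their domain [5]. The results for quasi monotone mappings are qualitative. They concern the continuity of normal cones to sublevel sets [6], and the uniqueness of the direction under the Aubin property [7] or on a dense $G_\delta$ set [8]. For the differentiability of quasi convex functions themselves, see [9]. Cyclically quasi monotone mappings have quasi convex potentials [10], but general ones do not, so the question cannot be reduced to sublevel sets. We know of no earlier estimate of positive order for general quasi monotone mappings.

Let $\omega(x,r)$ be the diameter of the set of directions taken by $T$ on $B(x,r)$. We prove that, for every quasi monotone $T$ on $R^n$ and every bounded open convex $K$ with surface area $P(K)$,

$$\int_K\omega(x,r)^2\,dx\leqslant CrP(K),\qquad\Big|\Big\{x\in K:\ \sup_{r>0}\frac{\omega(x,r)^2}{r}>\frac1\beta\Big\}\Big|\leqslant C\beta P(K),$$

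where $C$ is an absolute constant. No continuity or maximality is assumed, and the domain of $T$ is arbitrary. Thus the directions have half a derivative in $L^2$. Every higher order fails, even in $L^1$. The nearest analogues known to us concern Burgers' equation and the planar eikonal equation, whose bounded solutions with finite entropy production have one third of a derivative in $L^3$ [11,12]. For bounded mappings, half a derivative in $L^2$ is the stronger property. Our proofs use no differential equation. They compare pairs of points in random planes, in the spirit of the formulas of Cauchy and Crofton.

Section 2 contains the definitions and three lemmas. The two inequalities are proved in Sections 3 and 4, together with their optimality. In Section 5, we recover (1.1) itself for normalized subdifferentials outside a small set, which gives a converse of [1, Theorem 6.5(i)] in measure. Section 6 treats the multipliers of quasi monotone variational inequalities in Banach spaces.

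## 2. Preliminaries

Throughout, $n\geqslant2$ and $R^n$ carries the Euclidean norm. We write $B(x,r)$ for the open ball and $|A|$ for Lebesgue measure. The set $K\subset R^n$ is non-empty, bounded, open and convex, and $P(K)$ is its surface area. The letters $c,C$ denote positive absolute constants, which may change from line to line. Set-valued mappings may have empty values, so a mapping given on a subset is regarded as a mapping on $R^n$.

**Definition 2.1.** (i) $T$ is said to be quasi monotone if, for all $u\in T(x)$ and $v\in T(y)$,

$$\langle v,x-y\rangle>0\quad\text{implies}\quad\langle u,x-y\rangle\geqslant0.$$

(ii) The direction mapping of $T$ is $N(x)=\{u/\|u\|:\ u\in T(x),\ u\neq0\}$.

If $T$ is quasi monotone, then so is $N$.

**Definition 2.2.** For $x\in R^n$ and $r>0$, put

$$\omega(x,r)=\operatorname{diam}\bigcup_{y\in B(x,r)}N(y),\qquad H(x)=\sup_{r>0}\frac{\omega(x,r)^2}{r},$$

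where $\operatorname{diam}\emptyset=0$.

Since the balls are open, $\omega(\cdot,r)$ and $H$ are lower semi-continuous, hence measurable.

**Lemma 2.1.** *There are increasing finite subsets of the graph of $N$ whose functions $\omega$ and $H$ increase pointwise to those of $N$.*

**Proof.** Take the initial segments of a countable dense subset of the graph. □

By monotone convergence, it suffices to prove the estimates of Sections 3 and 4 when the graph of $N$ is finite.

For $a\neq0$, let $\Pi(a)$ be $\|a\|$ times the $(n-1)$-dimensional measure of the orthogonal projection of $K$ onto $a^\perp$. For linearly independent $a,b$ and $z\in\{a,b\}^\perp$, put

$$K_z=\{(t,s)\in R^2:\ z+ta+sb\in K\}.$$

Let $l(z)$ and $h(z)$ be the lengths of the projections of $K_z$ onto the $t$-axis and the $s$-axis.

**Lemma 2.2.** (i) *If $F\geqslant0$ is a Borel function and*

$$\int_{K_z}F(z+ta+sb)\,dt\,ds\leqslant A\big(l(z)+h(z)\big)\quad\text{for all }z\in\{a,b\}^\perp,$$

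*then $\int_KF\leqslant A(\Pi(a)+\Pi(b))$.*

(ii) *If $a$ is a standard Gaussian vector, then $\mathbb E\,\Pi(a)=P(K)/\sqrt{2\pi}$.*

**Proof.** Let $b'$ be the component of $b$ orthogonal to $a$. The map $(z,t,s)\mapsto z+ta+sb$ has Jacobian $J=\|a\|\|b'\|$. The projection of $K$ onto $a^\perp$ has measure $\|b'\|\int h(z)\,dz$, so $J\int h=\Pi(a)$. By symmetry $J\int l=\Pi(b)$, and (i) follows from Fubini's theorem. (For $n=2$, integration in $z$ means evaluation at $0$.)

Cauchy's projection formula [13] reads $\Pi(a)=\frac12\int_{\partial K}|\langle a,\nu_K\rangle|$, where $\nu_K$ is the unit normal. Taking expectations gives (ii). □

**Definition 2.3.** Let $u^+,u^-$ be unit vectors with $w=\|u^+-u^-\|>0$. A vector $a$ *separates* this pair if

$$\langle u^+,a\rangle\geqslant w\quad\text{and}\quad\langle u^-,a\rangle\leqslant-w.$$

A vector $b$ is *transversal* to the pair if $\langle u^+,b\rangle$ and $\langle u^-,b\rangle$ both lie in $[1,2]$.

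**Lemma 2.3.** *Fix such a pair, and let $a,b$ be independent standard Gaussian vectors.*

(i) *With probability at least $cw$, the vector $a$ separates the pair.*

(ii) *If $w\leqslant1$, then with probability at least $cw$, $a$ separates the pair and $b$ is transversal to it.*

(iii) *If $w\leqslant1$, then with probability at least $c$, $b$ is transversal and there is $p\in[-1,1]$ such that $a+\xi b$ separates the pair whenever $|\xi-p|\leqslant w$.*

**Proof.** Write $u^\pm=m\pm(w/2)q$. Then $\|q\|=1$, $q\perp m$ and $\|m\|^2=1-w^2/4$. The variables $\langle m,a\rangle$, $\langle q,a\rangle$, $\langle m,b\rangle$, $\langle q,b\rangle$ are independent and normal, with mean zero and variances $\|m\|^2,1,\|m\|^2,1$.

For (i), it suffices that $|\langle m,a\rangle|\leqslant w$ and $\langle q,a\rangle\geqslant4$. This has probability at least $cw$, because $\|m\|\leqslant1$ and $w\leqslant2$.

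If $w\leqslant1$, then $3/4\leqslant\|m\|^2\leqslant1$. Hence the event

$$5/4\leqslant\langle m,b\rangle\leqslant7/4,\qquad|\langle q,b\rangle|\leqslant1/2 \tag{2.1}$$

has probability at least $c$. On this event $b$ is transversal, and (ii) follows by independence.

For (iii), require (2.1) together with $|\langle m,a\rangle|\leqslant1$ and $\langle q,a\rangle\geqslant7$, and put $p=-\langle m,a\rangle/\langle m,b\rangle$. If $|\xi-p|\leqslant w$, then $|\xi|\leqslant2$, $|\langle m,a+\xi b\rangle|\leqslant2w$ and $\langle q,a+\xi b\rangle\geqslant6$. Therefore $\pm\langle u^\pm,a+\xi b\rangle\geqslant3w-2w=w$. □

## 3. Quasi monotonicity and mean oscillation

In this section we estimate $\omega(\cdot,r)$ for a fixed $r$. Quasi monotonicity enters only through Proposition 3.1.

**Definition 3.1.** A *mark of radius $r$ at $x$* consists of two elements $(y^+,u^+)$, $(y^-,u^-)$ of the graph of $N$ with $\|y^\pm-x\|<r$ and $u^+\neq u^-$. Its *width* is $w=\|u^+-u^-\|$. The terms of Definition 2.3 apply to a mark through the pair $u^+,u^-$.

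When the graph is finite, we order its ordered pairs of elements and always assign to a point the first admissible mark. All assignments below are then Borel and take finitely many values.

**Proposition 3.1.** *Let $T$ be quasi monotone. For $i=1,2$, let $x_i$ carry a mark of radius $r_i$ and width $w_i$, and put $\rho=r_1+r_2$. Suppose that $x_2-x_1=ta+sb$, that $a$ separates both marks, and that either $s=0$ or $b$ is transversal to both. Then*:

(i) $\min\{w_1,w_2\}\,|t|\leqslant2|s|+\rho$;

(ii) *if $s\geqslant\rho$, then $w_2|t|\leqslant3s$.*

**Proof.** Let $\sigma$ be the sign of $t$, with $\sigma=+$ if $t=0$. The vector $d=y_2^{-\sigma}-y_1^{\sigma}$ is at distance less than $\rho$ from $ta+sb$. Hence

$$\langle u_1^\sigma,d\rangle>w_1|t|+s\langle u_1^\sigma,b\rangle-\rho,\qquad\langle u_2^{-\sigma},d\rangle<-w_2|t|+s\langle u_2^{-\sigma},b\rangle+\rho.$$

By quasi monotonicity, $\langle u_1^\sigma,d\rangle\leqslant0$ or $\langle u_2^{-\sigma},d\rangle\geqslant0$. Thus

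$$w_1|t|<\rho-s\langle u_1^\sigma,b\rangle\qquad\text{or}\qquad w_2|t|<\rho+s\langle u_2^{-\sigma},b\rangle.$$

This gives (i). If $s\geqslant\rho$, the first alternative is impossible and the second gives (ii). □

**Proposition 3.2.** *Let $T$ be quasi monotone. Then, for all $r,\delta>0$,*

$$\big|\{x\in K:\ \omega(x,r)>\delta\}\big|\leqslant CrP(K)/\delta^2.$$

**Proof.** Assume that the graph is finite, and call the set in question $E$. Give each $x\in E$ a mark of radius $r$ and width greater than $\delta$. Let $E(a)$ consist of the points whose mark is separated by $a$.

By Proposition 3.1(i) with $s=0$, each set $\{t:\ z+ta\in E(a)\}$ has diameter at most $2r/\delta$. Hence $|E(a)|\leqslant(2r/\delta)\Pi(a)$. For Gaussian $a$, Lemmas 2.3(i) and 2.2(ii) give

$$c\delta|E|\leqslant\mathbb E|E(a)|\leqslant rP(K)/\delta.\qquad\square$$

Integrating this estimate in $\delta$ would lose a factor $\log(1/r)$. The next lemma removes that factor. A single line may contribute a large logarithm, but the logarithms from parallel lines can be regrouped so that their sum is controlled.

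**Lemma 3.3.** *Let $S$ be a Borel subset of a rectangle with sides $l$ and $h$ parallel to the $t$-axis and the $s$-axis. Let $w:S\to(0,1]$ be Borel and $\rho>0$. Suppose that, for all $(t_i,s_i)\in S$ and $w_i=w(t_i,s_i)$,*

(a) *$s_1=s_2$ implies $\min\{w_1,w_2\}|t_1-t_2|\leqslant\rho$;*

(b) *$s_2-s_1\geqslant\rho$ implies $w_2|t_1-t_2|\leqslant3(s_2-s_1)$.*

*Then $\int_Sw\,dt\,ds\leqslant\rho(7h+l)$.*

**Proof.** Put $S_s=\{t:(t,s)\in S\}$ and $F(s)=\int_{S_s}w(t,s)\,dt$. For non-empty $S_s$, let $D(s)$ be its diameter and $M(s)$ the supremum of $w(\cdot,s)$. By (a), the set $\{t\in S_s:\ w(t,s)>\lambda\}$ has diameter at most $\rho/\lambda$. Consequently,

$$F(s)\leqslant\int_0^{M(s)}\min\{D(s),\rho/\lambda\}\,d\lambda.$$

If $F(s)>\rho$, it follows that $M(s)D(s)>\rho$ and

$$F(s)-\rho\leqslant\rho\log\frac{M(s)D(s)}{\rho}. \tag{3.1}$$

By (b) and the triangle inequality, non-empty rows also satisfy

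$$M(s')D(s)\leqslant6(s'-s)\quad\text{whenever }s'-s\geqslant\rho. \tag{3.2}$$

Fix $\theta\in[0,\rho)$, and let $s_1<\dots<s_k$ be the points of $\theta+\rho\mathbb Z$ at which $F>\rho$, if there are any. We add the inequalities (3.1) and shift the factors $M(s_i)$ cyclically:

$$\sum_{i=1}^k\big(F(s_i)-\rho\big)\leqslant\rho\sum_{i=1}^{k-1}\log\frac{M(s_{i+1})D(s_i)}{\rho}+\rho\log\frac{M(s_1)D(s_k)}{\rho}.$$

By $\log x\leqslant x$, (3.2) and $M(s_1)D(s_k)\leqslant l$, the right-hand side is at most $6(s_k-s_1)+l\leqslant6h+l$. Integration in $\theta$ gives

$$\int(F-\rho)^+\,ds\leqslant\rho(6h+l).$$

Since $\int\min\{F,\rho\}\,ds\leqslant\rho h$, the lemma follows. □

**Theorem 3.4.** *There is an absolute constant $C$ such that, for every quasi monotone $T$ on $R^n$, every bounded open convex $K$ and every $r>0$,*

$$\int_K\omega(x,r)^2\,dx\leqslant CrP(K).$$

**Proof.** Assume that the graph is finite. Since $\omega\leqslant2$, Proposition 3.2 bounds the integral over $\{\omega(\cdot,r)>1\}$. It remains to treat

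$$E=\{x\in K:\ 0<\omega(x,r)\leqslant1\}.$$

Give each $x\in E$ a mark of radius $r$ and width $w(x)=\omega(x,r)$. Let $E(a,b)$ consist of the points of $E$ whose mark is separated by $a$ and has $b$ as a transversal vector.

For linearly independent $a,b$, Proposition 3.1 shows that each section $\{(t,s):\ z+ta+sb\in E(a,b)\}$ satisfies the hypotheses of Lemma 3.3 with $\rho=2r$, $l=l(z)$ and $h=h(z)$. By Lemma 2.2(i),

$$\int_{E(a,b)}w\leqslant14r\big(\Pi(a)+\Pi(b)\big).$$

Independent Gaussian vectors $a,b$ are almost surely linearly independent. Lemmas 2.3(ii) and 2.2(ii) therefore yield

$$c\int_Ew^2\leqslant\mathbb E\int_{E(a,b)}w\leqslant14rP(K).\qquad\square$$

**Corollary 3.5.** *Let $T$ be quasi monotone, and let $\nu$ be measurable with $\nu(x)\in N(x)$ for almost every $x\in K$. Then, for all $d\in R^n$,*

$$\int_{K\cap(K-d)}\|\nu(x+d)-\nu(x)\|^2\,dx\leqslant C\|d\|P(K).$$

*For $1\leqslant q<\infty$, the $L^q$ norm of this difference is $O(\|d\|^{\min\{1/2,1/q\}})$, uniformly in $T$. The family of all such $\nu$, as $T$ varies, is relatively compact in $L^2(K;R^n)$.*

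**Proof.** For $r>\|d\|$, the integrand is almost everywhere at most $\omega(x,r)^2$. The assertion on $L^q$ follows from Hölder's inequality if $q\leqslant2$, and from $\|\nu\|=1$ if $q\geqslant2$. For compactness, extend $\nu$ by zero and apply the Kolmogorov–Riesz theorem. □

For $q\geqslant2$, the exponent $1/q$ is attained by the gradient of $|x_1|$ on a ball centred at $0$. The next example shows that Theorem 3.4 has the right size in every dimension. The one after it shows that the exponent $1/2$ is optimal for $q\leqslant2$.

**Example 3.1.** Let $K=(-1,1)^n$, so that $P(K)=n2^n$, and let $T$ be the subdifferential of $f(x)=\max_i|x_i|$. Let $\gamma(x)$ be the difference between the largest and the second largest of the numbers $|x_i|$. For $0<r<1$,

$$\big|\{x\in K:\ \gamma(x)\geqslant r\}\big|=2n\int_r^1\big(2(s-r)\big)^{n-1}ds=2^n(1-r)^n. \tag{3.3}$$

If $\gamma(x)<r$, then $N$ takes two orthogonal values on $B(x,r)$, so $\omega(x,r)^2\geqslant2$. Hence $\int_K\omega(\cdot,r)^2\geqslant(2-o(1))rP(K)$ as $r\downarrow0$.

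**Example 3.2.** Let $\psi$ be a positive function with $\psi(h)=o(\sqrt h)$ as $h\downarrow0$. We construct a quasi convex $f\in C^1(R^2)$ without critical points such that $\nu=\nabla f/\|\nabla f\|$ satisfies

$$\limsup_{h\downarrow0}\frac1{\psi(h)}\int_D\|\nu(x+he_2)-\nu(x)\|\,dx=\infty \tag{3.4}$$

for every disc $D$. Taking $\psi(h)=h$ gives a field $\nu$ that has bounded variation on no open set.

Put $r_1=1$, and for $k\geqslant2$ choose $0<r_k\leqslant4^{-k}r_{k-1}$ with $\psi(r_k^2)\leqslant4^{-k}r_k$. Define

$$U(t,\tau)=\tau+t^2+\sum_{k\geqslant2}2^{-k}r_k^2\sin\varphi_k,\qquad\varphi_k=\frac{\tau}{r_k^2}+\frac t{r_k}.$$

Then $U$ is $C^1$, it is convex in $t$, and $1/2\leqslant U_\tau\leqslant3/2$. The equation $s=U(t,\tau)$ defines a $C^1$ function $\tau(t,s)$. The sublevel sets of $f=-\tau$ are the epigraphs of the functions $U(\cdot,\tau)$. So $f$ is quasi convex, and $\nabla f$ is quasi monotone [2]. Moreover,

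$$\nabla f=\frac{(p,-1)}{U_\tau},\qquad p=U_t=2t+\sum_{k\geqslant2}2^{-k}r_k\cos\varphi_k.$$

On bounded sets, increments of $\nu$ and of $p$ are comparable.

Increase $s$ by $r_k^2$. Then $\varphi_k$ increases by an amount in $[2/3,2]$. If initially $\varphi_k\in[0,1]+2\pi\mathbb Z$, the $k$th term of $p$ changes by at least $(1-\cos\frac23)2^{-k}r_k>2^{-k}r_k/5$. The earlier terms change in total by at most $r_k^2/r_{k-1}$ and the later ones by at most $r_{k+1}$. Both quantities are at most $4^{-k}r_k$.

As $k\to\infty$, the condition on $\varphi_k$ holds on a proportion tending to $1/(2\pi)$ of each rectangle in the $(t,\tau)$-plane. Since $U_\tau\geqslant1/2$, it holds on a subset of $D$ whose measure stays bounded away from zero. For $h=r_k^2$ and large $k$, the integral in (3.4) is therefore at least $c_D2^{-k}r_k\geqslant c_D2^k\psi(h)$, with $c_D>0$. This proves (3.4). Adding variables on which $f$ does not depend gives examples for all $n\geqslant2$.

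## 4. Quasi monotonicity and Hölder continuity

We now let the radius depend on the point. The proof uses a selection of Vitali type, carried out in the space of lines of a plane.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every quasi monotone $T$ on $R^n$, every bounded open convex $K$ and every $\beta>0$,*

$$\big|\{x\in K:\ H(x)>1/\beta\}\big|\leqslant C\beta P(K).$$

**Proof.** Assume that the graph is finite. Each $x\in K$ with $H(x)>1/\beta$ has a mark of some width $w$ and of radius $r=\beta w^2$. Assign one to it. If $w>1$, then $\omega(x,4\beta)>1$, and these points have measure at most $C\beta P(K)$ by Proposition 3.2. Let $E$ be the set of the remaining marked points.

Let $E(a,b)$ consist of the points of $E$ for whose mark the event in Lemma 2.3(iii) occurs. Fix linearly independent $a,b$ and $z\in\{a,b\}^\perp$. Write $l=l(z)$, $h=h(z)$ and

$$S=\{(t,s):\ z+ta+sb\in E(a,b)\}.$$

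It suffices to prove

$$|S|\leqslant C\beta(l+h), \tag{4.1}$$

since Lemmas 2.3(iii) and 2.2 then give $c|E|\leqslant\mathbb E|E(a,b)|\leqslant C\beta P(K)$. If $l+h\leqslant\beta$, then (4.1) follows from $|S|\leqslant lh$. So let $l+h>\beta$.

Each $Z=(t,s)\in S$ has a width $w\leqslant1$, a radius $r=\beta w^2$ and a number $p$ from Lemma 2.3(iii). Put

$$L(Z)=\{(\xi,\eta)\in R^2:\ |\xi-p|\leqslant w,\ \ 4r\leqslant s-\xi t-\eta\leqslant8r\}.$$

Then $|L(Z)|=8\beta w^3$. In the union of these sets we have $|\xi|\leqslant2$, and for each $\xi$ the number $\eta$ lies in an interval of length $h+2l+8\beta$. Hence all the sets $L(Z)$ lie in one set of area at most $40(l+h)$.

Suppose that $(\xi,\eta)\in L(Z_1)\cap L(Z_2)$ and $w_1\leqslant w_2$. Put $t=t_2-t_1$ and $\sigma=s_2-s_1-\xi t$. The corresponding points of $R^n$ differ by $t(a+\xi b)+\sigma b$. The vector $a+\xi b$ separates both marks, and $b$ is transversal to both. Also,

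$$|\sigma|\leqslant8r_2,\qquad\sigma\geqslant4r_2-8r_1.$$

If $w_1\leqslant w_2/2$, then $r_1\leqslant r_2/4$ and $\sigma\geqslant2r_2\geqslant r_1+r_2$. Proposition 3.1(ii) then gives $w_2|t|\leqslant24r_2$. If $w_1>w_2/2$, Proposition 3.1(i) gives $w_2|t|\leqslant36r_2$. In both cases,

$$|t_1-t_2|\leqslant36\beta w_2,\qquad|s_1-s_2-p_2(t_1-t_2)|\leqslant|\sigma|+w_2|t|\leqslant44\beta w_2^2.$$

Thus $Z_1$ belongs to a parallelogram $Q(Z_2)$ that depends only on $Z_2$, with

$$|Q(Z_2)|=72\cdot88\,\beta^2w_2^3=792\,\beta\,|L(Z_2)|.$$

Choose points $Z^1,Z^2,\dots$ of $S$ successively, each of largest width among those whose set $L$ is disjoint from the sets already chosen. Only finitely many widths occur, so the areas of these sets are bounded below and the process stops.

For $Z\in S$, let $j$ be the first index with $L(Z)\cap L(Z^j)\neq\emptyset$. The point $Z$ was available at step $j$, so its width does not exceed that of $Z^j$. Hence $Z\in Q(Z^j)$. It follows that

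$$|S|\leqslant792\,\beta\sum_j|L(Z^j)|\leqslant792\cdot40\,\beta(l+h),$$

which is (4.1). □

**Corollary 4.2.** *Let $T$ be quasi monotone and $\beta>0$. There is a relatively closed set $G\subset K$ with $|K\setminus G|\leqslant C\beta P(K)$ such that*

$$\beta\|u-v\|^2\leqslant\|x-y\|$$

*for all $y\in G$, $x\in R^n$, $v\in N(y)$ and $u\in N(x)$.*

**Proof.** Take $G=\{y\in K:\ H(y)\leqslant1/\beta\}$, and let $r\downarrow\|x-y\|$ in the inequality $\beta\omega(y,r)^2\leqslant r$. □

**Remark 4.1.** (i) In Example 3.1, $\gamma(x)<2\beta$ implies $H(x)>1/\beta$. By (3.3), the set in Theorem 4.1 has measure at least $(2-o(1))\beta P(K)$ as $\beta\downarrow0$. So the bound has the right size in every dimension, and $H$ need not be integrable.

(ii) The Hölder exponent $1/2$ is optimal. Fix any point $x$ in Example 3.2. As $s$ increases by $3\pi r_k^2$, the phase $\varphi_k$ runs through a full period, so at some stage the $k$th term of $p$ has changed by at least $2^{-k}r_k$. The other terms change by $O(4^{-k}r_k)$. Hence $\omega(x,10r_k^2)\geqslant c_x2^{-k}r_k$ for large $k$, with $c_x>0$. Since $r_k$ decreases faster than any geometric sequence, $\nu$ satisfies a Hölder condition of order greater than $1/2$ at no point.

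## 5. Quasi convexity and quasi co-coerciveness

For subdifferentials we can recover the full inequality (1.1), with an exact bound for the exceptional set. In this section $f$ is locally Lipschitz continuous on $K$, and $N$ is the direction mapping of Clarke's subdifferential $\partial^cf$. Recall from [14] that $\xi\in\partial^cf(x)$ means

$$\langle\xi,d\rangle\leqslant f^0(x;d):=\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+td)-f(x')}t\quad\text{for all }d,$$

and that $\nabla f(x)\in\partial^cf(x)$ wherever $f$ is differentiable.

**Definition 5.1.** $N$ is said to be *quasi co-coercive at $y\in K$ with $\beta>0$* if (1.1) holds for all $x\in K$, $u\in N(x)$ and $v\in N(y)$.

If this holds at every $y\in K$, then $N$ is quasi co-coercive in the sense of [1, Definition 6.1(iv)].

For an open convex $A\subset K$ and $\rho>0$, put

$$A_\rho=\{z:\ B(z,\rho)\subset A\},\qquad A^\rho=A_\rho+B(0,\rho).$$

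Thus $A^\rho$ is the union of the open balls of radius $\rho$ contained in $A$. The coarea formula and the monotonicity of surface area for convex sets give $|K|-|K_\rho|\leqslant\rho P(K)$.

The first lemma is standard.

**Lemma 5.1.** *If $f$ is quasi convex, $f(z)<f(x)$ and $u\in N(x)$, then $\langle u,z-x\rangle\leqslant0$.*

**Proof.** For $x'$ near $x$ we have $f(x'+z-x)<f(x')$. Hence $f(x'+t(z-x))\leqslant f(x')$ for $t\in[0,1]$, and $f^0(x;z-x)\leqslant0$. □

The hypothesis must be strict, as $f(x)=\min\{x_1,0\}$ shows at the origin. For this reason we do not use [1, Proposition 5.1].

For a single convex body, McMullen [15] showed that almost every boundary point is touched by an inner ball, and Schütt and Werner [16] gave a sharp quantitative form. We need a counterpart for a whole nested family of sets, with volume in place of surface measure.

**Lemma 5.2.** *Let $\mathcal A$ be a countable family of open convex subsets of $K$, totally ordered by inclusion. Then*

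$$\Big|\bigcup_{A\in\mathcal A}(A\setminus A^\rho)\Big|\leqslant|K|-|K_\rho|.$$

**Proof.** We first show that, for open convex sets $D\subset A\subset K$,

$$|A^\rho\setminus D|\geqslant|A_\rho\setminus D_\rho|. \tag{5.1}$$

This is clear if $D=\emptyset$. Otherwise consider the convex function

$$\phi(x)=\max_{\|e\|=1}\Big(\langle e,x\rangle-\sup_{y\in D}\langle e,y\rangle\Big).$$

We have $\phi\leqslant0$ on $D$ and $D_\rho=\{\phi\leqslant-\rho\}$. Let $z\in A_\rho\setminus D_\rho$, let $e$ attain the maximum at $z$, and put $x=z+\rho e$. Then $x\in\overline{A^\rho}$ and $\phi(x)\geqslant\phi(z)+\rho>0$, so $x\notin D$. Since $e\in\partial\phi(z)$, we also have $z=(I+\rho\,\partial\phi)^{-1}(x)$.

Thus $A_\rho\setminus D_\rho$ lies in the image of $\overline{A^\rho}\setminus D$ under the resolvent of $\partial\phi$. The resolvent is non-expansive and so does not increase Lebesgue measure. The boundary of the convex set $A^\rho$ is null, and (5.1) follows.

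By monotone convergence, it suffices to treat a finite chain $\emptyset=A_0\subset A_1\subset\dots\subset A_k=K$. The sets $A_i^\rho\setminus A_{i-1}$ are pairwise disjoint, and none of them meets any $A_j\setminus A_j^\rho$. By (5.1), their total measure is at least

$$\sum_{i=1}^k\big(|(A_i)_\rho|-|(A_{i-1})_\rho|\big)=|K_\rho|.\qquad\square$$

**Theorem 5.3.** *Let $f$ be locally Lipschitz continuous on the bounded open convex set $K\subset R^n$, and let $N$ be the direction mapping of $\partial^cf$. The following are equivalent*:

(i) *$f$ is quasi convex on $K$*;

(ii) *for every $\beta>0$, $N$ is quasi co-coercive with $\beta$ at each point of a Borel set $G_\beta\subset K$ satisfying*

$$|K\setminus G_\beta|\leqslant|K|-|K_{2\beta}|\leqslant2\beta P(K);$$

(iii) *at almost every $y\in K$, $N$ is quasi co-coercive with some $\beta(y)>0$.*

**Proof.** (i)⇒(ii). Put $\rho=2\beta$ and let $\mathcal A$ consist of the sets $\{f<t\}$ with $t$ rational. There are at most countably many $t$ for which $\{f=t\}$ has interior points. Let $Y$ be the union of the boundaries of the convex sets $\{f<t\}$ and $\{f\leqslant t\}$ for these $t$. Then $|Y|=0$, and by Lemma 5.2 the set

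$$G_\beta=K\setminus\Big(Y\cup\bigcup_{A\in\mathcal A}(A\setminus A^\rho)\Big)$$

has the required measure.

Let $y\in G_\beta$ and $v\in N(y)$. For each rational $t>f(y)$, the point $y$ lies in a ball of radius $\rho$ contained in $\{f<t\}$. Let $t\downarrow f(y)$ along a sequence for which the centres converge. We obtain a ball $B(z,\rho)\subset K$ on which $f\leqslant f(y)$, with $\|y-z\|\leqslant\rho$.

The set $\{f<f(y)\}$ is dense in this ball. Otherwise $\{f=f(y)\}$ would have interior points. Since $y\notin Y$, the function $f$ would then be constant near $y$, and $N(y)$ would be empty.

Now let $f(x)\geqslant f(y)$ and $u\in N(x)$. By Lemma 5.1 and density, $\langle u,z'-x\rangle\leqslant0$ for all $z'\in B(z,\rho)$, that is,

$$\langle u,x-z\rangle\geqslant\rho. \tag{5.2}$$

Taking $(x,u)=(y,v)$ and using $\|y-z\|\leqslant\rho$, we find $z=y-\rho v$. If $\langle v,x-y\rangle>0$, then $f(x)\geqslant f(y)$ by Lemma 5.1, and (5.2) becomes

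$$\langle u,x-y\rangle\geqslant\rho\big(1-\langle u,v\rangle\big)=\beta\|u-v\|^2.$$

(ii)⇒(iii). The union of the sets $G_{1/k}$ has full measure in $K$.

(iii)⇒(i). Suppose that $f$ is not quasi convex. Then there is a segment $x_t=x_0+td$, $0\leqslant t\leqslant1$, in $K$ with $f(x_{t_0})>\max\{f(x_0),f(x_1)\}$ for some $t_0$. This inequality persists under small translations. By the theorems of Rademacher and Fubini, we may therefore assume that for almost every $t$, $f$ is differentiable and $N$ is quasi co-coercive at $x_t$. Since $f$ is absolutely continuous on the segment, there are such parameters $t_1<t_0<t_2$ with

$$\langle\nabla f(x_{t_1}),d\rangle>0>\langle\nabla f(x_{t_2}),d\rangle.$$

This contradicts (1.1) for $y=x_{t_1}$ and $x=x_{t_2}$. □

**Remark 5.1.** (i) The bound $|K|-|K_{2\beta}|$ is attained in Example 3.1 for every $n\geqslant2$ and $0<\beta<1/2$. Indeed, let $\gamma(y)<2\beta$, and assume by symmetry that $y_1\geqslant y_2\geqslant\dots\geqslant y_n\geqslant0$. Obtain $x$ by replacing the first two coordinates of $y$ by $y_1+\delta$. For small $\delta>0$, the vectors $v=e_1\in N(y)$ and $u=e_2\in N(x)$ violate (1.1). By (3.3), no admissible $G_\beta$ has measure greater than $2^n(1-2\beta)^n=|K_{2\beta}|$.

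(ii) In Corollary 4.2, the Hölder inequality cannot be replaced by (1.1). The mapping $T(x)=(-x_2,x_1,1)$ on $R^3$ is monotone, with $\langle T(x),x-y\rangle=\langle T(y),x-y\rangle$. Given $y\in K$, choose $x^0\in K\setminus\{y\}$ with $\langle T(y),x^0-y\rangle=0$. The directions at $x^0$ and $y$ differ. So, whatever $\beta$ is, they violate (1.1) once $x^0$ is replaced by $x^0+\delta e_3$ with small $\delta>0$.

## 6. Quasi monotonicity and sensitivity of multipliers

Because Theorems 3.4 and 4.1 allow arbitrary domains and arbitrary sets of values, they apply to parametric problems without any existence or uniqueness assumption.

Let $X$ be a real Banach space and $Q\subset X$. Let $T$ be a quasi monotone set-valued mapping from $Q$ to $X^*$, and let $g:Q\to R^n$. For $b\in R^n$, consider the variational inequality for $T$ on $\{x\in Q:\ g(x)\leqslant b\}$, where the inequality is componentwise.

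**Definition 6.1.** The multiplier set $\Lambda(b)$ consists of all $\mu\in R^n_+$ for which there are $x\in Q$ and $\xi\in T(x)$ with $g(x)\leqslant b$, $\langle\mu,g(x)-b\rangle=0$ and

$$\langle\xi,y-x\rangle+\langle\mu,g(y)-g(x)\rangle\geqslant0\quad\text{for all }y\in Q.$$

These are the Lagrange conditions for the variational inequality. Let $\omega_\Lambda$ be the oscillation of Definition 2.2 for the mapping $\Lambda$.

**Theorem 6.1.** *In this setting, for every bounded open convex set $K\subset R^n$ of right-hand sides and all $r,\beta>0$,*

$$\int_K\omega_\Lambda(b,r)^2\,db\leqslant CrP(K),\qquad\Big|\Big\{b\in K:\ \sup_{r>0}\frac{\omega_\Lambda(b,r)^2}r>\frac1\beta\Big\}\Big|\leqslant C\beta P(K),$$

*where $C$ is independent of $X$, $Q$, $T$, $g$ and $n$.*

**Proof.** Let $(x,\xi,\mu)$ and $(x',\xi',\mu')$ satisfy Definition 6.1 for $b$ and $b'$. Then

$$\langle\xi,x'-x\rangle\geqslant\langle\mu,g(x)-g(x')\rangle\geqslant\langle-\mu,b'-b\rangle.$$

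In the same way, $\langle-\mu',b'-b\rangle\geqslant\langle\xi',x'-x\rangle$. If $\langle-\mu,b'-b\rangle>0$, the quasi monotonicity of $T$ gives $\langle\xi',x'-x\rangle\geqslant0$, and hence $\langle-\mu',b'-b\rangle\geqslant0$. So $-\Lambda$ is quasi monotone on $R^n$. It has the same oscillation as $\Lambda$, and Theorems 3.4 and 4.1 apply. □
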